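# The Minimax Regret of Online Multitask Learning with a Shared Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $k$ online classification tasks whose hinge losses are merged, on each round, by an absolute norm. Dekel, Long and Singer (2007) proved a regret bound of $\rho B\sqrt T$ for this problem, where $T$ is the horizon, $B$ bounds the Euclidean length of the competitor, and $\rho$ is the remoteness of the dual norm. For $B>20\sqrt k$, we determine the dimension-free minimax regret to within a factor of $1-20\sqrt k/B$. This holds for every absolute norm, every horizon, and every bound on the competitor's loss. For large $B$, the optimal coefficient of $B\sqrt T$ is a new parameter $\sigma\le\rho$. No algorithm that fixes its weight vectors before seeing the instances can improve on $\rho$, yet $\rho/\sigma$ can be of order $\sqrt{\log k}$, and this order is the largest possible. When the competitor's loss is small, our bounds depend on neither $T$ nor $\rho$. We also give algorithms that need no prior knowledge of the horizon or the competitor.

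**Keywords:** online learning, multitask learning, minimax regret, relative loss bounds, improper learning

## 1. Introduction

When several predictions serve one purpose, the cost of an error in one of them depends on the errors in the others. Dekel, Long and Singer (2007) modeled this situation as an online game. On each round, a learner makes one prediction for each of $k$ binary tasks and pays $\|\ell_t\|$, where $\ell_t$ is the vector of its hinge losses. The norm is *absolute*, meaning that it depends only on the absolute values of the coordinates. Examples include the $p$-norms and the $r$-max norm, which adds up the $r$ largest absolute values.

The main result of Dekel et al. (2007, Theorem 4) compares the cumulative loss $L_T$ of their multitask Perceptron with the cumulative loss $L_T(W)$ of any fixed linear predictors $W=(w_1,\dots,w_k)$. Write $\|W\|_2^2=\sum_j\|w_j\|_2^2$, and let $\|\cdot\|^*$ be the dual norm. For instances of length at most one and step size $C$, their bound is

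$$L_T\le L_T(W)+\frac{\|W\|_2^2}{2C}+\frac{C\rho^2T}{2},\qquad \rho=\max_{\|\tau\|^*\le1}\|\tau\|_2 . \tag{1}$$

They call $\rho$ the *remoteness* of the dual norm. If $\|W\|_2\le B$, the best step size gives regret $\rho B\sqrt T$.

In this paper we replace this bound by an optimal one. Let $\mathcal R(T,B,L)$ be the minimax regret against competitors with $\|W\|_2\le B$ and $L_T(W)\le L$. We associate with each absolute norm a function $\Gamma$, defined by a finite-dimensional problem about a single round. Theorem 3 states that for all $T$, all $L$, and all $B\ge20\sqrt k$,

$$\Big(1-\frac{20\sqrt k}{B}\Big)\,T\,\Gamma\Big(\frac LT,\frac{B^2}T\Big)\;\le\;\mathcal R(T,B,L)\;\le\;T\,\Gamma\Big(\frac LT,\frac{B^2}T\Big).$$

The upper bound holds for every $B>0$. To put the restriction on $B$ in perspective, a competitor needs length at least $\sqrt k$ to attain zero loss on even one round. Three examples show what is gained over (1).

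**The $r$-max norm.** Here (1) gives $B\sqrt{rT}$. Up to the factor above, the minimax regret is

$$\min\Big\{\tfrac12B^2+B\sqrt{L+\tfrac14B^2},\;\;B\sqrt{rT},\;\;rT\Big\}.$$

The first term involves none of $r$, $k$ and $T$.

**The $p$-norms with $1<p<2$.** Here (1) gives $k^{1/p-1/2}B\sqrt T$. For $T\le L\le k^{1/p}T$ we obtain $B\,T^{(p-1)/2}L^{1-p/2}+B^2$. If the competitor's average loss is bounded, the polynomial factor in $k$ disappears.

**A norm for which the remoteness is the wrong constant.** Even with no assumption on the competitor's loss, $\rho$ can be replaced by a parameter $\sigma\le\rho$, which is optimal for every norm as $T$ and then $B$ grow. We construct a norm with $\sigma\le6$ and $\rho\ge\sqrt{\log_4k}$. On this norm a closed-form algorithm beats, by a factor of order $\sqrt{\log k}$, every *proper* algorithm. By a proper algorithm we mean one that predicts linearly with weight vectors chosen before the instances arrive.

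Later work on online multitask learning has mostly exploited similarity between tasks (Cavallanti et al., 2010; Cesa-Bianchi et al., 2022), which we do not assume. For the shared-loss problem, the strongest earlier guarantees that we know of come from general online convex optimization. Adaptive and parameter-free methods replace $\rho^2T$ by a sum of squared gradient lengths and remove the need to know $B$ (Duchi et al., 2011; McMahan and Orabona, 2014; Cutkosky and Orabona, 2018). These methods are proper, so by Theorem 7 their worst-case coefficient is at least $\rho$. Small-loss bounds are known for smooth losses (Srebro et al., 2010) and for shifted linear losses on $\ell_p$ balls (Mayo, 2026), but the shared hinge loss is of neither kind. The first term in our $r$-max formula has the form of the classical bound on the number of *mistakes* of the single-task Perceptron (see Gentile, 2003). Abernethy et al. (2009) and Foster et al. (2015) describe optimal regret in great generality through $T$-step stochastic processes, whereas our description involves one step. Foster et al. (2018) showed an advantage of improper prediction for the logistic loss.

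We borrow several ideas. Our first algorithm uses an implicit update, as in Crammer et al. (2006) and Dekel et al. (2007). It chooses its prediction by a one-round minimax problem, in the manner of Vovk (1998) and Rakhlin et al. (2012). Introducing a new orthogonal direction on each round is a standard device in lower bounds (see Abernethy et al., 2008). Our infinite-horizon algorithms adapt the quadratic potential of defensive forecasting, with which Vovk (2005) obtained regret $O((B+1)\sqrt T)$ for one binary task and unknown $B$. His constant, like $\sigma$, is defined through a variance at an optimal prediction.

Section 2 fixes the setting and proves a general relative loss bound. Section 3 determines the minimax regret. Section 4 derives $\sigma$ and evaluates the bounds for standard norms, and Section 5 compares $\sigma$ with $\rho$. Section 6 treats the infinite horizon setting, and Section 7 discusses what remains open.

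## 2. Online Multitask Learning with Minimax Predictions

On round $t$, the algorithm receives instances $x_{t,1},\dots,x_{t,k}$ of Euclidean length at most one. (For instances of length at most $R$, replace $B$ by $RB$ throughout.) It outputs scores $z_t\in\mathbb R^k$, whose signs are its predicted labels. It then receives $y_t\in\mathcal Y=\{-1,+1\}^k$ and pays $f_{y_t}(z_t)$, where

$$f_y(z)=\big\|[\mathbf 1-y\circ z]_+\big\| .$$

Here $\circ$ is the coordinatewise product and $\mathbf 1$ is the all-ones vector. A competitor $W$ has scores $Wx_t=(w_j\cdot x_{t,j})_{j\le k}$. We write $L_T=\sum_{t\le T}f_{y_t}(z_t)$ and $L_T(W)=\sum_{t\le T}f_{y_t}(Wx_t)$. For $B>0$ and $L\in[0,\infty]$, define

$$\mathcal R(T,B,L)=\inf_{\text{algorithms}}\ \sup\big\{\mathbb EL_T-L_T(W):\ \|W\|_2\le B,\ L_T(W)\le L\big\}.$$

The supremum is over competitors and input sequences in any finite dimension. All of our upper bounds use deterministic algorithms, and all of our lower bounds hold for randomized ones.

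An absolute norm is monotone on the non-negative orthant, and its dual is absolute (Horn and Johnson, 1985). Therefore, with $\mathcal D=\{\tau\ge0:\|\tau\|^*\le1\}$,

$$f_y(z)=\max_{\tau\in\mathcal D}\ \tau\cdot(\mathbf 1-y\circ z), \tag{2}$$

and some maximizer vanishes on all tasks with zero hinge loss. Let $e_j$ be the $j$th unit vector, and put $\kappa_j=\|e_j\|$ and $\kappa=\max_j\kappa_j$. For $p$-norms and $r$-max norms, $\kappa=1$. Each $\tau\in\mathcal D$ satisfies

$$\tau_j\le\kappa_j,\qquad \|\tau\|_2^2\le\min\{\kappa\|\tau\|_1,\ \rho^2\}. \tag{3}$$

Clipping $z$ to the cube $Z=[-1,1]^k$ never increases $f_y(z)$.

We use the minimax theorem in the following form (Sion, 1958). For a continuous convex-concave function on a product of two convex sets in Euclidean spaces, one of which is compact, the infimum and supremum may be exchanged.

For a distribution $P$ on $\mathcal Y$ and $Y\sim P$, let

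$$H(P)=\min_{z\in Z}\mathbb Ef_Y(z)\;\le\;\|\mathbf 1\|.$$

This is the smallest expected loss available to a predictor that knows $P$ but not $Y$. A *trial* is a pair $(P,u)$, where $u:\mathcal Y\to Z$ is a predictor that does see $Y$. The *loss*, *spread* and *gain* of the trial are

$$\lambda(P,u)=\mathbb Ef_Y(u(Y)),\qquad s(P,u)=\mathbb E\|u(Y)-\mathbb Eu(Y)\|_2^2,\qquad g(P,u)=H(P)-\lambda(P,u).$$

The following lemma turns a linear inequality between these quantities into a relative loss bound for the algorithm in Figure 1.

> **input:** $\alpha\ge0$, $\beta>0$
>
> **initialize:** $W_1=0$
>
> **for** $t=1,2,\dots$
>
> - receive the instances and set $\hat z_t=W_tx_t$
> - for each $y\in\mathcal Y$, let $\phi_t(y)=\min_{u\in\mathbb R^k}\{(1+\alpha)f_y(u)+\beta\|u-\hat z_t\|_2^2\}$, attained at $u_t(y)$
> - predict $z_t\in\operatorname{argmin}_{z\in Z}\max_{y}\{f_y(z)-\phi_t(y)\}$
> - receive $y_t$ and set $d_t=u_t(y_t)-\hat z_t$
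> - update $w_{t+1,j}=w_{t,j}+d_{t,j}x_{t,j}$ for $1\le j\le k$

Figure 1: An implicit update combined with a minimax prediction.

**Lemma 1** *Let $\alpha\ge0$, $\beta>0$ and $\gamma$ be such that every trial satisfies $g\le\alpha\lambda+\beta s+\gamma$. Then for every input sequence, every $T$ and every $W$, the algorithm in Figure 1 satisfies*

$$L_T\le(1+\alpha)L_T(W)+\beta\|W\|_2^2+\gamma T .$$

The hypothesis concerns the spread of $u$ around its own mean. A displacement shared by all labelings does not count, because the algorithm can include it in its prediction. This is what will allow us to go below the remoteness.

**Proof** Fix $t$ and a distribution $P$, and let $\tilde u$ be $u_t$ clipped to $Z$. Clipping does not increase the loss. Being a contraction, it does not increase the spread either. Since the mean minimizes the expected squared distance,

$$\mathbb E\phi_t(Y)\ge(1+\alpha)\lambda(P,\tilde u)+\beta s(P,\tilde u)\ge H(P)-\gamma .$$

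By the minimax theorem,

$$\min_{z\in Z}\max_y\{f_y(z)-\phi_t(y)\}=\max_P\{H(P)-\mathbb E\phi_t(Y)\}\le\gamma .$$

Hence $f_{y_t}(z_t)\le\phi_t(y_t)+\gamma$.

Now write $u=u_t(y_t)$, $z^\star=Wx_t$ and $\Delta_t=\|W_t-W\|_2^2-\|W_{t+1}-W\|_2^2$. The instances have length at most one, so

$$\Delta_t\ge2d_t\cdot(z^\star-\hat z_t)-\|d_t\|_2^2=2d_t\cdot(z^\star-u)+\|d_t\|_2^2 .$$

By the optimality of $u$, the vector $-2\beta d_t$ is a subgradient of $(1+\alpha)f_{y_t}$ at $u$. Thus

$$(1+\alpha)f_{y_t}(z^\star)\ge(1+\alpha)f_{y_t}(u)-2\beta d_t\cdot(z^\star-u).$$

Together these inequalities give $\phi_t(y_t)\le(1+\alpha)f_{y_t}(z^\star)+\beta\Delta_t$. We sum over $t$ and use $\sum_t\Delta_t\le\|W\|_2^2$. ■

## 3. The Finite-Horizon Minimax Regret

Let $\mathcal K\subset\mathbb R^3$ be the convex hull of the triples $(\lambda,s,g)$ of all trials. It is compact, because the triple is a continuous function on the compact set of trials. It contains the origin, as we see by taking $P$ to be a point mass and $u(y)=y$. For $h\in[0,\infty]$ and $s\ge0$, define

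$$\Gamma(h,s)=\max\{g':\ (\lambda',s',g')\in\mathcal K,\ \lambda'\le h,\ s'\le s\}.$$

In words, $\Gamma(h,s)$ is the largest mean gain of a finite mixture of trials with mean loss at most $h$ and mean spread at most $s$. The function $\Gamma$ is non-negative, concave and non-decreasing. It is constant in $h$ for $h\ge2\|\mathbf 1\|$.

For the lower bound we draw independent trials from an optimal mixture. This meets the constraints on the competitor only in expectation, whereas $\mathcal R$ requires them to hold surely. The next lemma shows that any excess loss can be removed by a correction of constant Euclidean size, whatever the horizon and the scale of the losses. It is in the spirit of the convex distance inequality of Talagrand (1995), but has a short direct proof.

**Lemma 2** *Let $\lambda_1,\dots,\lambda_T$ be independent non-negative random variables with $\sum_t\mathbb E\lambda_t\le L$, and let*

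$$\zeta=\min\Big\{\|\delta\|_2:\ \delta\in[0,1]^T,\ \sum_t(1-\delta_t)\lambda_t\le L\Big\}.$$

*Then $\mathbb E\zeta\le4$.*

**Proof** We may assume that $L<\infty$. Fix $q>0$. We first construct a random $\delta\in[0,1]^T$ with independent coordinates and $\mathbb E\|\delta\|_2^2\le q$ that is feasible with probability at least $1-1/q$.

If $\sum_t\Pr(\lambda_t>0)\le q$, let $\delta_t$ be the indicator of $\lambda_t>0$. This choice is always feasible. Otherwise, by continuity, there is a $\mu>0$ for which $\delta_t=\min\{1,\mu\lambda_t\}$ satisfies $\mathbb E\|\delta\|_2^2=q$. The variable

$$X=\mu\sum_t(1-\delta_t)\lambda_t=\sum_t\delta_t(1-\delta_t)$$

has mean at most $\mu L-q$ and variance at most $q$. Chebyshev's inequality gives $\Pr(X>\mu L)\le1/q$, as required.

In both cases $\|\delta\|_2^2$ has mean and variance at most $q$, so it exceeds $2q$ with probability at most $1/q$. Thus $\Pr(\zeta^2>2q)\le2/q$. Equivalently, $\Pr(\zeta>a)\le4/a^2$ for all $a>0$, and so $\mathbb E\zeta\le2+\int_2^\infty4a^{-2}\,da=4$. ■

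We can now prove the main theorem.

**Theorem 3** *Let $\|\cdot\|$ be an absolute norm on $\mathbb R^k$, and let $T\ge1$, $B>0$ and $L\in[0,\infty]$. Then*

$$\mathcal R(T,B,L)\le T\,\Gamma(L/T,\,B^2/T).$$

*If $B\ge20\sqrt k$, then also*

$$\mathcal R(T,B,L)\ge\big(1-20\sqrt k/B\big)\,T\,\Gamma(L/T,\,B^2/T),$$

*and instances of dimension $T+1$ suffice for this lower bound.*

**Proof** We begin with the upper bound. Suppose that $0<L<\infty$. By concavity, $\Gamma$ has an affine majorant $\alpha h+\beta s+\gamma$ that touches it at $(L/T,B^2/T)$. By monotonicity, $\alpha,\beta\ge0$. For any $\varepsilon>0$, Lemma 1 applies to $(\alpha,\beta+\varepsilon,\gamma)$ and bounds the regret by

$$\alpha L+(\beta+\varepsilon)B^2+\gamma T=T\,\Gamma(L/T,B^2/T)+\varepsilon B^2 .$$

Now let $\varepsilon\to0$. For $L=\infty$, use a majorant that touches at $(3\|\mathbf 1\|,B^2/T)$, which necessarily has $\alpha=0$. The case $L=0$ follows by letting $L\downarrow0$, since $\mathcal R$ is monotone in $L$ and the compactness of $\mathcal K$ gives $\Gamma(h,s)\to\Gamma(0,s)$ as $h\downarrow0$.

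We turn to the lower bound. Let $g=\Gamma(L/T,B^2/T)$, and fix a mixture of trials that attains it. Independently for $t=1,\dots,T$, draw a trial $(P_t,u_t)$ from the mixture and then draw $Y_t\sim P_t$. Let $\bar u_t\in Z$ be the mean of $u_t$ under $P_t$, and put

$$\lambda_t=f_{Y_t}(u_t(Y_t)),\qquad s_t=\|u_t(Y_t)-\bar u_t\|_2^2 .$$

Then $\mathbb E\lambda_t\le L/T$, $\mathbb Es_t\le B^2/T$ and $s_t\le4k$.

*A stopping rule.* Let $c_0=0$, and for $n\ge1$ define $c_n\ge0$ by

$$c_n^2=\min\Big\{\sum_{t\le n}\|v_t-\bar u_t\|_2^2:\ v_t\in Z,\ \sum_{t\le n}f_{Y_t}(v_t)\le\min\Big\{L,\sum_{t\le n}\lambda_t\Big\}\Big\}. \tag{4}$$

A solution for $n$ extends to a feasible point for $n+1$ by setting $v_{n+1}=Y_{n+1}$, which has zero loss. Hence $c_{n+1}^2\le c_n^2+4k$. Put $B_0=B-\sqrt k$. Let $\nu$ be the first $n\le T$ with $c_n^2>B_0^2-4k$, or $T$ if there is none. Then $\nu$ is a stopping time and $c_\nu\le B_0$.

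*The sequence and the competitor.* Let $b_0,\dots,b_T$ be orthonormal, and let $\varepsilon=\sqrt k/B$. On rounds $t\le\nu$, present

$$x_{t,j}=\sqrt\varepsilon\,\bar u_{t,j}\,b_0+\sqrt{1-\varepsilon}\,b_t,\qquad y_t=Y_t .$$

On later rounds, present $x_{t,j}=\sqrt\varepsilon\,b_0$ and $y_t=\mathbf 1$. Let $v_1,\dots,v_\nu$ attain the minimum in (4) for $n=\nu$, and set

$$w_j=\frac{b_0}{\sqrt\varepsilon}+\sum_{t\le\nu}\frac{v_{t,j}-\bar u_{t,j}}{\sqrt{1-\varepsilon}}\,b_t .$$

This competitor has scores $v_t$ for $t\le\nu$, and zero loss afterwards. Therefore, for every outcome of the draws,

$$L_T(W)\le\min\Big\{L,\sum_{t\le\nu}\lambda_t\Big\},\qquad \|W\|_2^2\le\frac k\varepsilon+\frac{B_0^2}{1-\varepsilon}=B^2 .$$

The event $\nu\ge t$ is determined by the first $t-1$ draws. Condition on these draws, on the trial $(P_t,u_t)$, and on the algorithm's randomness. If $\nu\ge t$, then $z_t$ is fixed and $y_t\sim P_t$, so the algorithm's expected loss is at least $H(P_t)$. It follows that

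$$\mathbb E[L_T-L_T(W)]\ge\mathbb E\sum_{t\le\nu}\big(f_{Y_t}(z_t)-\lambda_t\big)\ge g\,\mathbb E\nu . \tag{5}$$

*The expected stopping time.* Let $\delta$ attain $\zeta$ in Lemma 2. The point $(1-\delta_t)u_t(Y_t)+\delta_tY_t$ has loss $(1-\delta_t)\lambda_t$, so these points are feasible in (4) for every $n$. The triangle inequality gives

$$c_\nu\le\Big(\sum_{t\le\nu}s_t\Big)^{1/2}+2\sqrt k\,\zeta,\qquad\text{and hence}\qquad\sum_{t\le\nu}s_t\ge c_\nu^2-4\sqrt k\,B\zeta .$$

The stopped martingale $N=\sum_{t\le\nu}(s_t-\mathbb Es_t)$ has mean zero and $\mathbb EN^2\le T\,\mathbb Es_1^2\le4kB^2$. Thus $\mathbb E[N]_+=\frac12\mathbb E|N|\le\sqrt kB$. If $\nu<T$, then $c_\nu^2>B_0^2-4k$, and so

$$\frac{\nu B^2}T\ge B_0^2-4k-4\sqrt k\,B\zeta-[N]_+ .$$

This inequality also holds, trivially, when $\nu=T$. Taking expectations and applying Lemma 2,

$$\frac{\mathbb E\nu}T\ge1-\frac{19\sqrt k}B-\frac{3k}{B^2}\ge1-\frac{20\sqrt k}B .$$

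By (5), some outcome of the draws gives a sequence and a competitor with the claimed regret. ■

## 4. The Constant that Replaces the Remoteness

For long sequences, Theorem 3 involves $\Gamma(h,s)$ at small $s$. We now compute its leading term.

A *weighting* is a map $\tau:\mathcal Y\to\mathcal D$. It is *balanced* for $P$ if $\mathbb E[Y\circ\tau(Y)]=0$, that is, if each task receives the same expected weight on its two labels. By (2) and the minimax theorem,

$$H(P)=\inf_{z\in\mathbb R^k}\max_\tau\ \mathbb E\big[\|\tau(Y)\|_1-(Y\circ\tau(Y))\cdot z\big]=\max_{\tau\text{ balanced}}\mathbb E\|\tau(Y)\|_1 .$$

Call a balanced weighting *optimal* if it attains this maximum, and define

$$V(P)=\min_{\tau\text{ optimal}}\mathbb E\|\tau(Y)\|_2^2,\qquad \sigma^2=\sup_PV(P).$$

The remoteness accounts for every vector in $\mathcal D$. In contrast, $\sigma$ accounts for a long vector only as often as it can occur in a balanced weighting. To keep track of the loss level as well, let

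$$\Psi(h)=\sup\Big\{\sum_i\pi_iV(P_i):\ \sum_i\pi_iH(P_i)\le h\Big\},$$

where the supremum is over finite mixtures. This function is concave and non-decreasing, and $\Psi(\infty)=\sigma^2$.

A simpler upper estimate is also useful. Let $\bar\Psi$ be the least concave non-decreasing function on $[0,\infty)$ with $\|\tau\|_2^2\le\bar\Psi(\|\tau\|_1)$ for all $\tau\in\mathcal D$. Jensen's inequality and (3) give

$$\Psi(h)\le\bar\Psi(h)\le\min\{\kappa h,\ \rho^2\}. \tag{6}$$

Let $\psi$ be either $\Psi$ or $\bar\Psi$. Since $\psi$ is concave and vanishes at zero, it is subadditive, and so $\psi(h+h')\le\psi(h)+\kappa h'$. In particular, $\psi$ is continuous. Solving a quadratic inequality shows that, for $A,G\ge0$,

$$G^2\le A^2T\,\psi\Big(\frac{L+G}T\Big)\quad\Longrightarrow\quad G\le A\sqrt{T\psi(L/T)}+\kappa A^2 . \tag{7}$$

**Lemma 4** *Every trial satisfies $g(P,u)\le\sqrt{V(P)\,s(P,u)}$. Conversely, for every $P$ there are trials $(P,u_\eta)$ with non-negative gain such that, as $\eta\downarrow0$,*

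$$g(P,u_\eta)=\eta V(P)+o(\eta),\qquad s(P,u_\eta)=\eta^2V(P)+o(\eta^2).$$

**Proof** We omit the arguments $P$ and $Y$. Let $\tau$ attain $V$. By (2), balance, and the Cauchy-Schwarz inequality,

$$\mathbb Ef_Y(u)\ge H-\mathbb E\big[(Y\circ\tau)\cdot(u-\mathbb Eu)\big]\ge H-\sqrt{Vs(u)} .$$

This is the first claim.

For the second, let $u_\eta$ minimize $\lambda(u)+s(u)/(2\eta)$ over maps into $Z$, and let $\lambda_\eta,s_\eta,g_\eta$ be its loss, spread and gain. By clipping, the minimum is unchanged if we allow maps into $\mathbb R^k$. Write such a map as $z+d(Y)$, with $z\in\mathbb R^k$ constant. The minimax theorem gives

$$\begin{aligned}\lambda_\eta+\frac{s_\eta}{2\eta}&=\inf_{z,d}\max_\tau\ \mathbb E\Big[\|\tau\|_1-(Y\circ\tau)\cdot(z+d)+\frac{\|d\|_2^2}{2\eta}\Big]\\&=\max_{\tau\text{ balanced}}\mathbb E\Big[\|\tau\|_1-\frac\eta2\|\tau\|_2^2\Big].\end{aligned}$$

Let $\tau_\eta$ attain the last maximum. Comparing it with the weighting that attains $V$, we get

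$$0\le g_\eta-\frac{s_\eta}{2\eta}=\big(H-\mathbb E\|\tau_\eta\|_1\big)+\frac\eta2\,\mathbb E\|\tau_\eta\|_2^2\le\frac{\eta V}2 .$$

Thus $g_\eta\ge0$, and every limit point of $\tau_\eta$ as $\eta\downarrow0$ is optimal. By compactness, $\liminf\mathbb E\|\tau_\eta\|_2^2\ge V$, and therefore $g_\eta-s_\eta/(2\eta)=\eta V/2+o(\eta)$. The first claim now yields

$$\big(\sqrt{s_\eta}-\eta\sqrt V\big)^2\le s_\eta-2\eta g_\eta+\eta^2V=o(\eta^2).$$

This gives the expansion of $s_\eta$, and the expansion of $g_\eta$ follows. ■

**Theorem 5** *For every absolute norm and all $T$, $B$ and $L$,*

$$\mathcal R(T,B,L)\le\min\Big\{\sigma B\sqrt T,\ \ B\sqrt{T\,\Psi(L/T)}+\kappa B^2\Big\}.$$

*Moreover, for every $h\in[0,\infty]$ and $B\ge20\sqrt k$,*

$$(B-20\sqrt k)\sqrt{\Psi(h)}\le\liminf_{T\to\infty}\frac{\mathcal R(T,B,hT)}{\sqrt T}\le\limsup_{T\to\infty}\frac{\mathcal R(T,B,hT)}{\sqrt T}\le B\sqrt{\Psi(h)} .$$

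*In particular, $\sigma$ is the smallest constant $c$ such that $\mathcal R(T,B,\infty)\le cB\sqrt T$ for all $B$ and $T$.*

**Proof** In a mixture that attains $g=\Gamma(h,s)$, the mean of $H$ is at most $h+g$. Lemma 4 and the Cauchy-Schwarz inequality give

$$g^2\le s\,\Psi(h+g)\le s\sigma^2 . \tag{8}$$

The upper bounds now follow from Theorem 3 and (7).

For the lower bound, fix a mixture with $\sum_i\pi_iH(P_i)\le h$. Put $\bar V=\sum_i\pi_iV(P_i)$, and fix $V'>\bar V$. Apply Lemma 4 to each $P_i$ with $\eta=\sqrt{s/V'}$. The resulting mixture of trials has mean loss at most $h$, because the gains are non-negative. For small $s$ its mean spread is at most $s$, and its mean gain is $\eta\bar V+o(\eta)$. Letting $V'\downarrow\bar V$ and taking the supremum over mixtures, we obtain $\liminf_{s\downarrow0}\Gamma(h,s)/\sqrt s\ge\sqrt{\Psi(h)}$. It remains to apply Theorem 3. ■

By (6), the first bound in Theorem 5 never exceeds $\rho B\sqrt T$, and it never exceeds $B\sqrt{\kappa L}+\kappa B^2$.

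Lemma 4 also gives $g\le\sqrt{\kappa(\lambda+g)s}$ for every trial, which implies $g\le\lambda+\kappa s$. So Lemma 1 yields $L_T\le2L_T(W)+\kappa\|W\|_2^2$ for all $T$ at once. The corresponding result of Dekel et al. (2007, Corollary 7) has $\rho^2$ in place of $\kappa$, and it controls only $\sum_t\min\{\|\ell_t\|,\|\ell_t\|^2\}$.

To evaluate the bounds, we use a simple family of distributions. For a non-empty set $J$ of tasks, with indicator vector $\mathbf 1_J$, let $P_J$ give all tasks in $J$ one common uniformly random label and give the other tasks the label $+1$. By Jensen's inequality, every $z\in Z$ has expected loss at least $\|\mathbf 1_J\|$, and $z=\mathbf 1-\mathbf 1_J$ attains this value. A balanced weighting vanishes outside $J$ almost surely. Hence, by the Cauchy-Schwarz inequality,

$$H(P_J)=\|\mathbf 1_J\|,\qquad V(P_J)\ge\|\mathbf 1_J\|^2/|J| . \tag{9}$$

**Corollary 6** *For the $r$-max norm, $\Psi(h)=\bar\Psi(h)=\min\{h,r\}$ and*

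$$T\,\Gamma(L/T,B^2/T)=\min\Big\{\tfrac12B^2+B\sqrt{L+\tfrac14B^2},\ \ B\sqrt{rT},\ \ rT\Big\}.$$

*For the $p$-norm with $2\le p\le\infty$, $\Psi(h)=\bar\Psi(h)=\min\{h,1\}$. For $1<p<2$, let $\psi_p(h)=\min\{h,\,h^{2-p},\,k^{2/p-1}\}$. Then $\psi_p/2\le\Psi\le\bar\Psi\le\psi_p$, and $\Psi(h)=\psi_p(h)$ whenever $h^p$ is an integer.*

**Proof** For the $r$-max norm, $\mathcal D=\{\tau\in[0,1]^k:\|\tau\|_1\le r\}$, so $\bar\Psi(h)\le\min\{h,r\}$. Mixing a point mass with $P_J$, where $|J|=r$, gives the matching lower bound on $\Psi$. By (8) and $H\le r$,

$$\Gamma(h,s)\le g:=\min\big\{s/2+\sqrt{sh+s^2/4},\ \sqrt{rs},\ r\big\}.$$

Suppose that $0<s\le r$, so that $g\ge s$. With probability $g^2/(rs)$, use the trial $(P_J,u)$ in which $u_j(y)=(s/g)y_j$ on $J$ and $u_j(y)=1$ elsewhere. Otherwise, use a trial whose triple is zero. This mixture has gain $g$, spread $s$ and loss $g^2/s-g\le h$, so $\Gamma(h,s)=g$. For $s>r$, we have $\Gamma(h,s)\ge\Gamma(h,r)=r$.

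For $p$-norms, $\kappa=1$ and $\rho^2=\max\{1,k^{2/p-1}\}$. If $1<p<2$ and $q=p/(p-1)$, then Hölder's inequality gives

$$\|\tau\|_2^2\le\|\tau\|_1^{2-p}\Big(\sum_j\tau_j^q\Big)^{p-1}\le\|\tau\|_1^{2-p}\qquad\text{for all }\tau\in\mathcal D.$$

Together with (6), this proves the upper bounds. For the lower bounds when $h\le1$ or $p\ge2$, mix a point mass with $P_{\{1\}}$. In the remaining case, apply (9) with $|J|=\min\{\lfloor h^p\rfloor,k\}$ to get $\Psi(h)\ge|J|^{2/p-1}$. ■

## 5. The Gap between Proper and Improper Algorithms

Recall that an algorithm is proper if it predicts $z_t=W_tx_t$, where $W_t$ is chosen before the instances of round $t$ are seen. The length of $W_t$ is unrestricted. All three families of Dekel et al. (2007) are proper, as is any online convex optimization method run on the functions $W\mapsto f_{y_t}(Wx_t)$. We first show that, for every norm, the remoteness is the right constant for this class.

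**Theorem 7** *For every absolute norm and every $\delta\in(0,1)$ there is a constant $K$ with the following property. If $T\ge B^2>K$, then for every proper algorithm there are an input sequence and a competitor with $\|W\|_2\le B$ such that*

$$\mathbb EL_T-L_T(W)\ge(1-\delta)^2\rho\sqrt{(B^2-K)\,T} .$$

**Proof** By duality, $\rho=\max_{\|v\|_2=1}\|v\|$. Choose a maximizer $v\ge0$ and a vector $\tau\in\mathcal D$ with $\tau\cdot v=\rho$. Put

$$M_j=\frac{(1-\delta)k\,\tau_j(1-v_j)}{\delta\kappa_j},\qquad c=\frac\delta{\max\{1,M_1,\dots,M_k\}},\qquad K=\frac k{c^2}.$$

The rounds are generated independently. With probability $1-\delta$, round $t$ is *ordinary* and $q_t=\mathbf 1-v$. Otherwise, $q_t=\mathbf 1-(1+M_j)e_j$ for a uniformly random $j$. All labels are $+1$, and

$$x_{t,j}=c\,q_{t,j}\,b_0+(1-\delta)\,\xi_t\,b_t ,$$

where $b_0,\dots,b_T$ are orthonormal and the $\xi_t$ are independent uniform signs. These instances have length at most one.

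Condition on $W_t$, and put $a_j=c\,w_{t,j}\cdot b_0$. By Jensen's inequality applied to $\xi_t$, the expected loss on round $t$ is at least

$$\mathbb Ef_{\mathbf 1}(q_t\circ a)\ge(1-\delta)\sum_j\tau_j\big(1-(1-v_j)a_j\big)+\frac\delta k\sum_j\kappa_j(1+M_ja_j).$$

By the choice of $M_j$, the right-hand side does not depend on $a$. At $a=\mathbf 1$ the two sides are equal. Hence the algorithm's expected loss on round $t$ is at least $\mathbb Ef_{\mathbf 1}(q_t)$.

Let $\mu=\sqrt{(B^2-K)/T}\le1$, and define

$$w_j=b_0/c+\mu v_j\sum_{t\text{ ordinary}}\xi_tb_t .$$

Then $\|W\|_2^2\le K+\mu^2T=B^2$. On an ordinary round, the loss of $W$ is $(1-(1-\delta)\mu)\rho=f_{\mathbf 1}(q_t)-(1-\delta)\mu\rho$. On any other round it is $f_{\mathbf 1}(q_t)$. The expected regret is therefore at least $(1-\delta)^2\mu\rho T$. ■

By (1) and Theorems 5 and 7, the ratio $\rho/\sigma$ is exactly what properness costs in the coefficient of $B\sqrt T$. We now determine how large this ratio can be.

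Let $k=(4^m-1)/3$, and split the tasks into blocks $I_0,\dots,I_{m-1}$ with $|I_i|=4^i$. Define

$$a_i(v)=2^{-i}\sum_{j\in I_i}|v_j|,\qquad N_i(v)=3a_i(v)+\sum_{n>i}a_n(v),\qquad \|v\|_\diamond=\max_{0\le i<m}N_i(v).$$

This is an absolute norm, and $\kappa_j=3\cdot2^{-i}$ for $j\in I_i$.

**Theorem 8** *Every absolute norm on $\mathbb R^k$ satisfies $\sigma\le\rho\le\sigma\sqrt{1+\frac14\ln k}$. The norm $\|\cdot\|_\diamond$ satisfies $\sigma\le6$ and $\rho=\sqrt{m+8}\ge\sqrt{\log_4k}$.*

**Proof** The inequality $\sigma\le\rho$ follows from (6). By (9), $\|\mathbf 1_J\|\le\sigma\sqrt{|J|}$ for every $J$. Let $v\ge0$ have sorted coordinates $v_{(1)}\ge\dots\ge v_{(k)}$, and put $v_{(k+1)}=0$. The standard decomposition of $v$ into level sets gives

$$\|v\|\le\sigma\sum_n(v_{(n)}-v_{(n+1)})\sqrt n=\sigma\sum_nv_{(n)}\big(\sqrt n-\sqrt{n-1}\big).$$

For $n\ge2$ we have $(\sqrt n-\sqrt{n-1})^2\le\int_{n-1}^n\frac{dx}{4x}$. The Cauchy-Schwarz inequality therefore gives $\|v\|\le\sigma\|v\|_2\sqrt{1+\frac14\ln k}$, which proves the first claim.

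Now consider $\|\cdot\|_\diamond$. On the non-negative orthant, $N_i$ is a linear form whose coefficient vector has squared length $9+(m-1-i)$. Hence $\rho^2=m+8$. To bound $\sigma$, we claim that

$$\sum_j\kappa_j\tau_j\ell_j\le36\qquad\text{whenever }\ell\in[0,2]^k,\ \tau\in\mathcal D\text{ and }\tau\cdot\ell=\|\ell\|_\diamond . \tag{10}$$

Let $\ell'=(\kappa_j\ell_j)_j$. For all $\eta>0$ we have $\tau\cdot(\ell+\eta\ell')\le\max_iN_i(\ell+\eta\ell')$, with equality at $\eta=0$. Letting $\eta\downarrow0$ shows that $\tau\cdot\ell'\le N_i(\ell')$ for some $i$ with $N_i(\ell)=\|\ell\|_\diamond$. Write $a_n=a_n(\ell)$. For $n>i$, the inequality $N_n(\ell)\le N_i(\ell)$ reads

$$a_n\le a_i+\frac12\sum_{i\le l<n}a_l .$$

By induction, $a_n\le(3/2)^{n-i}a_i$. Since $a_i\le2\cdot2^i$, we obtain

$$N_i(\ell')=9\cdot2^{-i}a_i+3\sum_{n>i}2^{-n}a_n\le2^{-i}a_i\Big(9+3\sum_{l\ge1}(3/4)^l\Big)\le36 ,$$

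which proves (10).

Finally, fix $P$. Let $z\in Z$ attain $H(P)$, let $\tau$ attain $V(P)$, and put $\ell=\mathbf 1-Y\circ z$. We have $\tau(Y)\cdot\ell\le\|\ell\|_\diamond$, and both sides have expectation $H(P)$, so they are equal almost surely. Balance gives $\mathbb E\tau_j=\mathbb E[\tau_j\ell_j]$ for each $j$. By (3) and (10),

$$V(P)\le\sum_j\kappa_j\,\mathbb E\tau_j=\mathbb E\sum_j\kappa_j\tau_j\ell_j\le36 .\qquad■$$

## 6. The Infinite Horizon Setting

The algorithm behind Theorem 3 is tuned to $T$, $B$ and $L$. In this section we give two algorithms that know none of these quantities. Each has a single parameter $\varepsilon>0$, and in their bounds $B$ is replaced by

$$A(W)=\sqrt{(1+\varepsilon)\big(\|W\|_2^2+2k/\varepsilon\big)} .$$

Both algorithms choose weights $\tau_t\in\mathcal D$ and maintain $\Theta_t=(\theta_{t,1},\dots,\theta_{t,k})$, where $\theta_{t,j}=\sum_{i\le t}\tau_{i,j}y_{i,j}x_{i,j}$. Summing (2) over the rounds shows that, for every $W$,

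$$M_T:=\sum_{t\le T}\|\tau_t\|_1\le L_T(W)+\|W\|_2\|\Theta_T\|_2 . \tag{11}$$

### 6.1 A Closed-Form Algorithm

The first algorithm keeps one additional number per task, $S_{t,j}=-\sum_{i\le t}\tau_{i,j}y_{i,j}z_{i,j}$. On round $t$ it computes $\hat z_{t,j}=\theta_{t-1,j}\cdot x_{t,j}$ and predicts

$$z_{t,j}=\begin{cases}\hat z_{t,j}/(\varepsilon S_{t-1,j})&\text{if }|\hat z_{t,j}|<\varepsilon S_{t-1,j},\\ \operatorname{sign}(\hat z_{t,j})&\text{otherwise,}\end{cases}$$

where $\operatorname{sign}(0)=1$. After receiving $y_t$, it takes $\tau_t$ to be a maximizer in (2) at $(y_t,z_t)$ that vanishes on the tasks with zero loss. Each round costs $O(k)$ operations more than a round of the multitask Perceptron.

**Theorem 9** *For every absolute norm, every input sequence, every $T$ and every $W$, the closed-form algorithm satisfies*

$$L_T\le L_T(W)+A(W)\sqrt{T\,\bar\Psi(L_T(W)/T)}+\kappa A(W)^2 .$$

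*For the norm $\|\cdot\|_\diamond$, it also satisfies*

$$L_T\le L_T(W)+A(W)\Big(6\sqrt T+3\sqrt{m(1+1/\varepsilon)}\Big).$$

**Proof** Let $\Phi_t=\|\Theta_t\|_2^2+\varepsilon\sum_jS_{t,j}^2$. Expanding the squares,

$$\Phi_t-\Phi_{t-1}\le2\sum_j\tau_{t,j}y_{t,j}\big(\hat z_{t,j}-\varepsilon S_{t-1,j}z_{t,j}\big)+(1+\varepsilon)\|\tau_t\|_2^2 .$$

In the first case of the prediction rule, the $j$th summand is zero. In the second case, $\tau_{t,j}>0$ forces $y_{t,j}=-z_{t,j}$, and the summand equals $-\tau_{t,j}(|\hat z_{t,j}|-\varepsilon S_{t-1,j})\le0$. Hence $\Phi_T\le(1+\varepsilon)Q$, where $Q=\sum_{t\le T}\|\tau_t\|_2^2$.

Put $G=\sqrt{(\|W\|_2^2+2k/\varepsilon)\Phi_T}$, so that $G\le A(W)\sqrt Q$. By the choice of $\tau_t$, we have $L_T=M_T+\sum_jS_{T,j}$. By (11) and the Cauchy-Schwarz inequality, both $L_T$ and $M_T$ are at most $L_T(W)+G$. Jensen's inequality gives

$$Q\le T\,\bar\Psi(M_T/T)\le T\,\bar\Psi\big((L_T(W)+G)/T\big),$$

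and (7) proves the first claim.

For $\|\cdot\|_\diamond$ we have $\sum_j\kappa_j^2=9m$. With $\ell_t=\mathbf 1-y_t\circ z_t$, inequalities (3) and (10) give

$$Q\le\sum_{t,j}\kappa_j\tau_{t,j}=\sum_{t,j}\kappa_j\tau_{t,j}\ell_{t,j}-\sum_j\kappa_jS_{T,j}\le36T+3\sqrt{m(1+1/\varepsilon)Q}.$$

Thus $\sqrt Q\le6\sqrt T+3\sqrt{m(1+1/\varepsilon)}$, and the second claim follows. ■

By Corollary 6, $\bar\Psi=\Psi$ for the $r$-max norms and for $p\ge2$, and $\bar\Psi\le2\Psi$ for the remaining $p$-norms. So for $B\ge\sqrt k$ and $\varepsilon=1$, this one algorithm attains the improvements over (1) in all three examples of the introduction, up to constant factors.

### 6.2 An Algorithm with the Optimal Coefficient for Every Norm

The second algorithm attains $\Psi$ itself. Along with its scores, it issues a forecast $h_t\in[0,\|\mathbf 1\|]$ of its own loss. Define

$$U_t=\sum_{i\le t}\big(f_{y_i}(z_i)-\|\tau_i\|_1\big),\qquad U'_t=\sum_{i\le t}\big(h_i-\|\tau_i\|_1\big),$$

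$$\Phi_t=\|\Theta_t\|_2^2+\frac\varepsilon{2k}\big([U_t]_+^2+[U'_t]_+^2\big).$$

After seeing the instances of round $t$, the algorithm chooses $z_t\in Z$, the forecast $h_t$, and a weighting $\tau$. Once the labels arrive, it sets $\tau_t=\tau(y_t)$. The three choices are made so as to minimize the maximum over $y_t\in\mathcal Y$ of

$$\Phi_t-\Phi_{t-1}-(1+\varepsilon)\Psi(h_t). \tag{12}$$

**Theorem 10** *For every absolute norm, every input sequence, every $T$ and every $W$, this algorithm satisfies*

$$L_T\le L_T(W)+\min\Big\{\sigma A(W)\sqrt T,\ \ A(W)\sqrt{T\,\Psi(L_T(W)/T)}+\kappa A(W)^2\Big\}.$$

**Proof** We first show that (12) is never positive. For each $y_t$ it is a continuous convex function of $(z_t,h_t,\tau)$, since $\|\cdot\|_1$ is linear on $\mathcal D$ and $\Psi$ is concave. By the minimax theorem, it suffices to make its expectation non-positive when $y_t=Y$ has a known distribution $P$.

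Let $z_t$ attain $H(P)$, let $h_t=H(P)$, and let $\tau$ attain $V=V(P)$. As in the proof of Theorem 8, $f_Y(z_t)=\tau(Y)\cdot(\mathbf 1-Y\circ z_t)$ almost surely. We examine the three increments.

1. By balance, the increment of $\Theta$ has mean zero. Its expected squared length is at most $V$.
2. The increment of $U$ is $-(Y\circ\tau(Y))\cdot z_t$. It has mean zero and second moment at most $kV$.
3. The increment of $U'$ is $H(P)-\|\tau(Y)\|_1$. It has mean zero and second moment at most $\mathbb E\|\tau(Y)\|_1^2\le kV$.

Using $[a+d]_+^2\le([a]_++d)^2$, we conclude that

$$\mathbb E\Phi_t-\Phi_{t-1}\le(1+\varepsilon)V\le(1+\varepsilon)\Psi(h_t),$$

as required.

Summing over the rounds and applying Jensen's inequality gives $\Phi_T\le(1+\varepsilon)T\,\Psi(\bar h)$, where $\bar h=\frac1T\sum_th_t$. Put $G=\sqrt{(\|W\|_2^2+2k/\varepsilon)\Phi_T}$. By (11) and the Cauchy-Schwarz inequality, both $L_T=M_T+U_T$ and $T\bar h=M_T+U'_T$ are at most $L_T(W)+G$. Therefore

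$$G^2\le A(W)^2\,T\,\Psi\big((L_T(W)+G)/T\big).$$

The theorem follows from $\Psi\le\sigma^2$ and (7). ■

## 7. Discussion

The remoteness bound of Dekel et al. (2007) has the optimal worst-case coefficient among proper algorithms, for every absolute norm. The prediction problem itself can be easier. Its minimax regret is described by $\Gamma$, and on long sequences by $\Psi$, whose largest value is $\sigma^2$. For the $p$-norms and $r$-max norms we have $\sigma=\rho$, and the improvement comes from the dependence on the competitor's loss. For general absolute norms the worst-case coefficient improves as well, by a factor whose largest order is $\sqrt{\log k}$.

Our results have three limitations. First, the lower bound in Theorem 3 is informative only when $B>20\sqrt k$, because the competitor spends part of its length on reproducing the means $\bar u_t$. The upper bounds hold for smaller $B$, but we do not claim that they are tight there. Second, the lower bounds use dimension $T+1$, which is natural for kernel methods. Smaller regret may be possible in a fixed low dimension. Third, the algorithms of Figure 1 and Section 6.2 consider all $2^k$ labelings on each round. The closed-form algorithm avoids this cost, but we have shown it to be near-optimal only for the norms evaluated here. We do not know whether the coefficient $\sigma$ can be attained for every absolute norm in time polynomial in $k$, given an oracle for the norm.
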